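# On the Local Rate of Convergence of Matrix-Free Methods for Degenerate Nonlinear Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nonlinear program with Lipschitz second derivatives, near an isolated solution at which the nondifferentiable exact penalty function grows quadratically. We assume no constraint qualification and no strict complementarity, and no Lagrange multiplier need satisfy the second-order sufficient condition. We prove that function values, gradients, and Jacobian-vector products suffice for R-linear convergence, at a rate independent of the numbers of variables and constraints. The method is local, uses known bounds on the problem constants, and stores a fixed number of vectors. Asymptotically it needs $O(\kappa\chi)$ products per digit, where $\kappa$ is the ratio of the extreme nonzero singular values of the active Jacobian and $\chi$ is the ratio of curvature to growth. For deterministic methods in Hilbert space, this asymptotic cost is optimal up to a factor $O(\sqrt{\ln\chi})$.

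**Keywords:** Linear Convergence, Degenerate Constraints, Matrix-Free Method, Oracle Complexity.

## 1 Introduction

Large nonlinear programs often have dependent active constraints, and their Jacobians are often too large to factor. The first difficulty is well understood if subproblems can be solved exactly. Anitescu [1] proved that sequential quadratic programming (SQP) with an exact penalty function converges linearly under the Mangasarian-Fromovitz constraint qualification (MFCQ) and a second-order condition on all multipliers. In [2] he weakened the latter to quadratic growth, and [8] develops the theory for composite problems.

These results count quadratic programs, each of which inherits the degeneracy. Near a rank-deficient solution, some singular values of the Jacobian can be as small as the distance to the solution. The subproblems then become more ill-conditioned as the method converges. It is therefore unclear whether linear convergence survives when we count matrix-vector products. The rate must not depend on the dimension, since otherwise one could simply assemble the Jacobian.

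Previous work gives partial answers. General matrix-free solvers for penalty subproblems have sublinear guarantees [4]. The method of multipliers converges linearly with a bounded penalty parameter near a multiplier that satisfies the second-order sufficient condition [9]. Under quadratic growth, however, there may be no such multiplier, and no augmented Lagrangian that is minimized at the solution [2]. First-order methods for degenerate convex problems are studied in [7]. The closest results are those of Davis and Jiang [6], for nonsmooth functions with an active manifold, and of Davis, Drusvyatskiy, and Jiang [5], for smooth functions with fourth-order growth. Both rates are only nearly linear. For example, [5] applies to the squared residual of a singular system of equations with quadratic growth, and gives $O(\ln^2(1/\epsilon))$ gradient evaluations.

In this paper we show that quadratic growth is enough. Under the assumptions of Section 1.1, and from a close enough starting point, our method reaches accuracy $\epsilon$ with $O(\kappa\chi^4\ln\chi\,\ln(1/\epsilon))$ products. Its asymptotic cost is $O(\kappa\chi\ln(1/\epsilon))$ (Theorem 3.4). Every deterministic method needs $\Omega(\kappa\chi\ln(1/\epsilon)/\sqrt{\ln\chi})$ products on some problem of sufficiently large dimension (Theorem 3.6). Thus the worst-case cost is linear in $\kappa$, and zero singular values do not enter it. For strongly convex problems with linear constraints, the optimal factor is $\kappa\sqrt\chi$ [16]. The lower bound shows that this acceleration is lost under nonlinear degeneracy.

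Our main tool is Theorem 2.1. It says that *one* multiplier and *one* null vector $z$ of the active Jacobian always restore second-order sufficiency, once the equation $h'(x)z=0$ is added to the constraints. Adding such an equation is the deflation device for singular systems [12], and its linearization appears in the theory of 2-regularity [10]. To our knowledge, it is new that quadratic growth alone guarantees a suitable $z$, and that $z$ can be learned in a number of updates independent of the dimension.

### 1.1 Background and Assumptions

Consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0. \tag{1}$$

Here $x$ and $h(x)$ lie in real Hilbert spaces, possibly finite dimensional, and $g$ has finitely many components. Let $x^*$ be feasible. We assume that, for some $c,\sigma>0$ and all $x$ near $x^*$,

$$f(x)+c\|(h(x),g^+(x))\|\ge f(x^*)+\tfrac\sigma2\|x-x^*\|^2, \tag{2}$$

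where $g^+=\max\{g,0\}$. In finite dimensions, (2) follows from the hypotheses of [1], by Corollary 2.4 there. More generally, it follows from MFCQ and quadratic growth on the feasible set [2].

Locally, the inequalities can be removed. Let $\mathcal B$ be the active set at $x^*$, let $g_i(x^*)\le-\gamma<0$ for $i\notin\mathcal B$, and let each $g_i$ be $L_g$-Lipschitz. Within distance $\gamma/(3L_g)$ of $x^*$ we have $\mathcal B=\{i: g_i(x)>-\gamma/2\}$, and (2) remains true with $g_{\mathcal B}$ in place of $g^+$. This reduction restricts only the neighborhood. From now on we write $h:X\to Y$ for the map $c(h,g_{\mathcal B})$, and we assume the following.

**(A1)** On the ball $\|x-x^*\|\le R$, $f$ and $h$ have $M$-Lipschitz second derivatives. Also, $\|\nabla^2f(x^*)\|\le L$ and $\|h''(x^*)[u,w]\|\le L\|u\|\|w\|$.

**(A2)** $h(x^*)=0$, and $f(x)+\|h(x)\|\ge f(x^*)+\frac\sigma2\|x-x^*\|^2$ on that ball.

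**(A3)** With $A=h'(x^*)$, the spectrum of $A^*A$ lies in $\{0\}\cup[s^2,\kappa^2s^2]$, where $s>0$.

In finite dimensions, (A3) merely defines $s$ and $\kappa$. We put $\chi=L/\sigma$ and may assume $\kappa,\chi\ge2$. We call $R,M,L,\sigma,s,\kappa$ the *parameters*. They are known to the algorithm, as is $\gamma$.

An algorithm accesses the problem through *calls*. A call at $(x,u,v)$ returns

$$f(x),\quad \nabla f(x),\quad h(x),\quad h'(x)u,\quad h'(x)^*v .$$

Arithmetic is exact, and $x^k$ denotes the approximation held after $k$ calls.

Let $W=\ker A$ and $V=\ker A^*$, with orthogonal projectors $P_W$ and $P_V$. By (A3), $A$ has closed range and a bounded pseudoinverse $A^\dagger$. Define

$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad H(\lambda)=\nabla_{xx}\mathcal L(x^*,\lambda),\qquad T(u,w)=P_Vh''(x^*)[u,w].$$

By (A2), $\langle\nabla f(x^*),u\rangle+\|Au\|\ge0$ for all $u$. Hence $\nabla f(x^*)\perp W$, and

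$$\lambda_0=-(A^*)^\dagger\nabla f(x^*)\in V^\perp$$

satisfies $\nabla_x\mathcal L(x^*,\lambda_0)=0$. Taking $Au=\lambda_0$ gives $\|\lambda_0\|\le1$. The multipliers of the equality-constrained problem form the set $\lambda_0+V$. Note that $\|H(\lambda)\|\le3L$ whenever $\|\lambda\|\le2$.

## 2 A Second-Order Condition with One Multiplier for the Degenerate Case

For $z\in W$ define the multiplier $\lambda(z)$ and the quadratic form $Q_z$ by

$$\lambda(z)=\lambda_0+\frac{T(z,z)}{\sqrt{\sigma^2+\|T(z,z)\|^2}},\qquad Q_z(w)=\langle w,H(\lambda(z))w\rangle+\frac2\sigma\|T(z,w)\|^2. \tag{3}$$

**Theorem 2.1** *Under (A1)–(A3), there exists $z^*\in W$ with $\|z^*\|\le\sqrt2$ such that*

$$Q_{z^*}(w)\ge\tfrac\sigma4\|w\|^2\qquad\forall w\in W.$$

We first recall a form of the classical second-order necessary condition [3].

**Lemma 2.2** *For all $w\in W$, $\ \langle w,H(\lambda_0)w\rangle+\|T(w,w)\|\ge\sigma\|w\|^2$.*

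**Proof** Let $x(t)=x^*+tw-\frac{t^2}2A^\dagger h''(x^*)[w,w]$. Then $h(x(t))=\frac{t^2}2T(w,w)+O(t^3)$. Since $\lambda_0\perp V$,

$$f(x(t))=\mathcal L(x(t),\lambda_0)+O(t^3)=f(x^*)+\tfrac{t^2}2\langle w,H(\lambda_0)w\rangle+O(t^3).$$

Substitute in (A2) and let $t\to0$. $\square$

We measure the quality of $z\in W$ by

$$\Psi(z)=\langle z,H(\lambda_0)z\rangle+\sqrt{\sigma^2+\|T(z,z)\|^2}-\tfrac\sigma2\|z\|^2. \tag{4}$$

By Lemma 2.2,

$$\Psi(z)\ge\tfrac\sigma2\|z\|^2,\qquad \Psi(0)=\sigma. \tag{5}$$

Any direction in which $Q_z$ is small can be used to improve $z$.

**Lemma 2.3** *Let $z,w\in W$, $\|w\|=1$, and $Q_z(w)\le\sigma/4$. Then*

$$\min_\pm\Psi\Big(z\pm\frac{w}{2\chi}\Big)\le\Psi(z)-\frac{\sigma}{32\chi^2}.$$

**Proof** By concavity of the square root,

$$\sqrt{\sigma^2+\|y+\Delta\|^2}\le\sqrt{\sigma^2+\|y\|^2}+\frac{\langle y,\Delta\rangle}{\sqrt{\sigma^2+\|y\|^2}}+\frac{\|\Delta\|^2}{2\sigma}.$$

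Apply this with $y=T(z,z)$ and $\Delta=\pm2tT(z,w)+t^2T(w,w)$. When we average over the two signs, the terms that are odd in $t$ cancel. Thus

$$\tfrac12\big(\Psi(z+tw)+\Psi(z-tw)\big)\le\Psi(z)+t^2\Big(Q_z(w)-\frac\sigma2+\frac{t^2L^2}{2\sigma}\Big).$$

For $t=1/(2\chi)$, the last parenthesis is at most $-\sigma/8$. $\square$

**Proof of Theorem 2.1** Start from $z=0$ and apply Lemma 2.3 for as long as some unit vector of $W$ satisfies its hypothesis. By (5), the process stops after at most $32\chi^2$ steps. The final vector $z^*$ has $\Psi(z^*)\le\sigma$, so $\|z^*\|^2\le2$. $\square$

Consequently, an augmented Lagrangian with quadratic growth always exists if one auxiliary vector is allowed.

**Corollary 2.4** *There exist $\omega,\beta>0$ such that, for all $(x,z)\in X\times X$ near $(x^*,z^*)$,*

$$\mathcal L(x,\lambda(z^*))+\omega\big(\|h(x)\|^2+\|h'(x)z\|^2\big)\ge f(x^*)+\beta\big(\|x-x^*\|^2+\operatorname{dist}(z,W)^2\big).$$

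**Proof** Put $e=x-x^*$, $b=z-P_Wz$, and $S=h''(x^*)[z^*,\cdot]$. Up to $o(\|e\|^2+\|b\|^2)$, the left side minus $f(x^*)$ is

$$\tfrac12\langle e,H(\lambda(z^*))e\rangle+\omega\|Ae\|^2+\omega\|Se+Ab\|^2 .$$

Since $\|Se+Ab\|\ge\|T(z^*,e)\|$, for $\omega\ge1+1/\sigma$ this is at least

$$\tfrac12Q_{z^*}(e)+\omega s^2\|e-P_We\|^2+\|Se+Ab\|^2.$$

The form $Q_{z^*}$ is bounded on $X$. By Theorem 2.1, the first two terms therefore sum to at least $\frac\sigma{16}\|e\|^2$ for large $\omega$. The claim follows from $s\|b\|\le\|Se+Ab\|+2L\|e\|$. $\square$

**Note** The term $\|h'(x)z\|^2$ cannot be dropped, as the example in [2] shows. A small example of the same kind is $f(x)=-\|x\|^2$, $h(x)=2(x_1^2-x_2^2,\,2x_1x_2)$ on $\mathbb R^2$. Here $f+\|h\|=\|x\|^2$, but the Hessian of $\mathcal L+\omega\|h\|^2$ at $0$ has trace $-4$ for all $\lambda$ and $\omega$.

## 3 Linear Convergence of a Matrix-Free Method

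### 3.1 Outline of the Proof

The algorithm works in rounds. A round starts with a point $\bar x$, a radius $r$, and a vector $z\in X$ such that

$$\|\bar x-x^*\|\le r,\qquad\|z\|\le2,\qquad\Psi(\zeta)\le\sigma,\quad\text{where }\zeta=P_Wz. \tag{6}$$

**Step 1** With $O(\kappa\chi\ln(1/r))$ calls, we take a truncated Newton step for the system

$$h(x)=0,\qquad\nabla_x\mathcal L(x,\lambda)=0,\qquad h'(x)z=0 .$$

Up to negligible terms, the remaining error is a vector of $W$ on which $Q_\zeta$ is small.

**Step 2** We test whether the error has fallen below $r^{5/4}$. If the test fails, a slower iteration finds the direction of the error, and Lemma 2.3 improves $z$. This can happen only $O(\chi^2)$ times in the entire run.

The costs of the successful rounds form a geometric series, so their sum is proportional to $\ln(1/\epsilon)$.

### 3.2 Proof of the Technical Results

Throughout this subsection (6) holds, $r$ is below a threshold that depends only on the parameters, and $j=\lceil\log_2(1/r)\rceil$. We write $\tilde O(r^a)$ for a quantity of norm at most $Kr^a\ln^K(1/r)$, where $K$ depends only on the parameters. In counts of calls, $O(\cdot)$ hides only absolute constants.

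A procedure $\tilde B$, not necessarily linear, *simulates* a linear operator $B$ if

$$\|\tilde Bu-Bu\|\le\tilde O(r)\|u\|\qquad\forall u.$$

For operators of norm $\tilde O(1)$, this property is preserved by sums and compositions whose length is bounded in terms of the parameters.

By (A1), the following simulations cost at most two calls each.

- $h'(\bar x)$ and $h'(\bar x)^*$ simulate $A$ and $A^*$.
- If $\tilde z=\zeta+\tilde O(r)$, then $(h'(\bar x+r\tilde z)-h'(\bar x))/r$ and its adjoint simulate $S=h''(x^*)[\zeta,\cdot]$ and $S^*$.
- If $\tilde\lambda=\lambda+\tilde O(r)$ and $\|\lambda\|\le2$, then $H(\lambda)$ is simulated by the map that sends $0$ to $0$ and otherwise sends $u$ to

$$\frac{\|u\|}r\Big(\nabla_x\mathcal L\big(\bar x+ru/\|u\|,\tilde\lambda\big)-\nabla_x\mathcal L(\bar x,\tilde\lambda)\Big).$$

For $0<\alpha<\beta$, let $p$ be the Chebyshev polynomial of degree $\lceil\beta/\alpha\rceil$ for the interval $[\alpha^2,\beta^2]$, normalized by $p(0)=1$. It has the standard properties

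$$|p|\le1\ \text{ on }[0,\beta^2],\qquad |p|\le\tfrac12\ \text{ on }[\alpha^2,\beta^2]. \tag{7}$$

Write $p(t)=1-tq(t)$. For $\|B\|\le\beta$ define

$$C_B=q(B^*B)B^*,\qquad D_B=\sum_{i=0}^{j-1}p(B^*B)^iC_B .$$

**Lemma 3.1** *Let $\alpha,\beta$ depend only on the parameters. Then $\|D_B\|=\tilde O(1)$ and $D_BB=I-p(B^*B)^j$. Moreover, $D_B$ can be simulated with $O(j\beta/\alpha)$ uses of simulations of $B$ and $B^*$, storing a fixed number of vectors.*

**Proof** The first two claims follow from (7) and $C_BB=I-p(B^*B)$. Simulate $C_B$ by Horner's rule. Given $b$, set $u_0=0$ and $u_{i+1}=u_i+\tilde C_B(b-\tilde Bu_i)$. Then

$$u_{i+1}=p(B^*B)u_i+C_Bb+\xi_i,\qquad\|\xi_i\|\le\eta(\|b\|+\|u_i\|),\qquad\eta=\tilde O(r).$$

Since $\|p(B^*B)\|\le1$ and $j\eta\le1$ for small $r$, we get $\|u_i\|\le\tilde O(1)\|b\|$ for $i\le j$. Hence $\|u_j-D_Bb\|\le\sum_{i<j}\|\xi_i\|\le\tilde O(r)\|b\|$. $\square$

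For $B=A$ we take $\alpha=s$, $\beta=\kappa s$, and call the polynomial $p_A$. Then $D_A=(I-p_A(A^*A)^j)A^\dagger$, so $\|D_A-A^\dagger\|\le r/s$. The same holds for $A^*$. We can therefore simulate

$$A^\dagger,\qquad(A^*)^\dagger,\qquad P_W=I-A^\dagger A,\qquad P_V=I-AA^\dagger$$

with $O(\kappa j)$ calls each. A tilde will denote the simulation.

Set $\tilde z=\tilde P_Wz$. Evaluating $\lambda_0$, (3), and (4) with these simulations, and with $\nabla f(\bar x)$ and $\tilde z$, costs $O(\kappa j)$ calls and gives

$$\tilde z=\zeta+\tilde O(r),\quad\tilde\lambda_0=\lambda_0+\tilde O(r),\quad\tilde\lambda=\lambda(\zeta)+\tilde O(r),\quad\tilde\Psi(z)=\Psi(P_Wz)+\tilde O(r). \tag{8}$$

These estimates hold for every $z$ with $\|z\|\le2$.

We next define the direction used for the test and for the slow iteration. Given $x$, let $y=\tilde P_Vh(x)$, and let $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. Put

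$$v(x)=\tilde P_W\nabla_x\mathcal L\big(x,\tilde\lambda_0+\tilde P_V\hat y\big). \tag{9}$$

This costs $O(\kappa j)$ calls.

**Lemma 3.2** *Let $x=x^*+w+\tilde O(r^2)$, where $w\in W$ and $w=\tilde O(r)$. Then $v(x)=v^\circ+\tilde O(r^2)$ for some $v^\circ\in W$ with*

$$\|v^\circ\|\le3L\|w\|,\qquad\langle v^\circ,w\rangle\ge\sigma\|w\|^2-\tilde O(r^3).$$

**Proof** We have

$$h(x)=A(x-x^*)+\tfrac12h''(x^*)[w,w]+\tilde O(r^3),$$

and this vector is $\tilde O(r^2)$. Hence $y=\frac12T(w,w)+\tilde O(r^3)$. With $\nu=P_V\hat y$, it follows that

$$\langle\nu,T(w,w)\rangle=\langle\hat y,T(w,w)\rangle=\|T(w,w)\|+\tilde O(r^3). \tag{10}$$

The multiplier in (9) equals $\lambda_0+\nu+\xi$ with $\xi=\tilde O(r)$. Since $\nabla_x\mathcal L(x^*,\lambda_0+\nu)=0$, the gradient in (9) is

$$H(\lambda_0+\nu)w+A^*\xi+\tilde O(r^2)=\tilde O(r).$$

Take $v^\circ=P_WH(\lambda_0+\nu)w$, and use (10) and Lemma 2.2. $\square$

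For the Newton step, let $\Pi_X=I-p_A(A^*A)$ and $\Pi_Y=I-p_A(AA^*)$. These self-adjoint operators vanish on $W$ and $V$, respectively. On the orthogonal complements their spectra lie in $[\frac12,\frac32]$. With $H=H(\lambda(\zeta))$, define an operator on $X\times X\times Y$ by

$$G(e,a,b)=\big(\Pi_Xe,\ \ L^{-1}He+\Pi_Xa,\ \ L^{-1}Se+\Pi_Yb\big).$$

Since $\|H\|\le3L$ and $\|S\|\le2L$, we have $\|G\|\le6$. Once (8) is available, both $G$ and $G^*$ can be simulated with $O(\kappa)$ calls. No factor $j$ appears here, because $G$ contains no exact projector.

For $B=G$ we take $\alpha=\tau=1/(1000\chi)$, $\beta=6$, and call the polynomial $p_G$. Let $u$ be the first component of $\tilde D_GF$, where

$$F=\big(\tilde C_Ah(\bar x),\ \ L^{-1}\nabla_x\mathcal L(\bar x,\tilde\lambda),\ \ L^{-1}h'(\bar x)\tilde z\big).$$

Set

$$x^+=\bar x-u,\qquad\hat x=x^+-\tilde A^\dagger h(x^+). \tag{11}$$

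The total cost is $O(\kappa\chi j)$ calls.

**Lemma 3.3** *We have $\hat x=x^*+w+\tilde O(r^2)$, where $w\in W$, $w=\tilde O(r)$, and*

$$\|P_WHw\|\le0.084\,\sigma\|w\|,\qquad\|T(\zeta,w)\|\le0.06\,\sigma\|w\|. \tag{12}$$

**Proof** Let $\bar e=\bar x-x^*$. By Taylor's theorem and (8),

$$\begin{aligned}
h(\bar x)&=A\bar e+\tilde O(r^2),\\
\nabla_x\mathcal L(\bar x,\tilde\lambda)&=H\bar e+A^*(\tilde\lambda-\lambda(\zeta))+\tilde O(r^2),\\
h'(\bar x)\tilde z&=S\bar e+A(\tilde z-\zeta)+\tilde O(r^2).
\end{aligned}$$

Choose $\bar a\in W^\perp$ and $\bar b\in V^\perp$ with $L\Pi_X\bar a=A^*(\tilde\lambda-\lambda(\zeta))$ and $L\Pi_Y\bar b=A(\tilde z-\zeta)$. Then $\bar y=(\bar e,\bar a,\bar b)$ is $\tilde O(r)$. Since $C_AA=\Pi_X$, we have $F=G\bar y+\tilde O(r^2)$. By Lemma 3.1,

$$\bar y-\tilde D_GF=p_G(G^*G)^j\bar y+\tilde O(r^2).$$

Let $y=(e,a,b)$ be the projection of $p_G(G^*G)^j\bar y$ onto the spectral subspace of $G^*G$ for $[0,\tau^2)$. By (7), $\|y\|\le\|\bar y\|$, and the complementary part has norm at most $2^{-j}\|\bar y\|=\tilde O(r^2)$. Therefore $x^+=x^*+e+\tilde O(r^2)$, and (11) gives

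$$\hat x=x^*+w+\tilde O(r^2),\qquad w=P_We.$$

It remains to prove (12). The subspace $\{0\}\times W\times V$ lies in $\ker G$, so its orthogonal complement is invariant under every bounded Borel function of $G^*G$. That complement contains $\bar y$, and hence $y$. Thus $a\in W^\perp$ and $b\in V^\perp$. The three components of the inequality $\|Gy\|\le\tau\|y\|$ now give

$$\|e-w\|\le2\tau\|y\|,\qquad\|a\|\le2\tau\|y\|+6\|e\|,\qquad\|b\|\le2\tau\|y\|+4\|e\|.$$

Hence $\|y\|\le11\|w\|+26\tau\|y\|$, and so $\|y\|\le12\|w\|$.

Projecting the second and third components of $Gy$ onto $W$ and $V$, we find that $\|P_WHe\|$ and $\|P_VSe\|$ are at most $L\tau\|y\|$. Replacing $e$ by $w$ gives

$$\|P_WHw\|\le7L\tau\|y\|,\qquad\|T(\zeta,w)\|\le5L\tau\|y\|.$$

Since $L\tau=\sigma/1000$, this proves (12). $\square$

### 3.3 The Algorithm and the Linear Convergence Theorem

Start with $\bar x=x^0$, $r=r_0$, and $z=0$. Each round has the following form.

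1. Compute the quantities (8) and the point $\hat x$ of (11).
2. If $\|v(\hat x)\|\le\frac\sigma2r^{5/4}$, *accept* the round: replace $(\bar x,r)$ by $(\hat x,r^{5/4})$ and go to 1.
3. Otherwise *reject* the round. With $m=\lceil18\chi^2\ln(200\chi)\rceil$ and $\hat x_0=\hat x$, compute
$$\hat x_{i+1}=\hat x_i-\frac{\sigma}{9L^2}\,v(\hat x_i)\quad(0\le i<m),\qquad d=\frac{\hat x_0-\hat x_m}{\|\hat x_0-\hat x_m\|}.$$
4. Replace $z$ by whichever of $\tilde z\pm d/(2\chi)$ has the smaller value of $\tilde\Psi$. Keep $\bar x$ and $r$, and go to 1.

The approximation $x^k$ is the current $\bar x$. The number of stored vectors is an absolute constant.

**Theorem 3.4** *Assume (A1)–(A3). There exist an absolute constant $C$ and a radius $r_0\in(0,\frac12)$, depending only on the parameters, with the following property. If $\|x^0-x^*\|\le r_0$, then at most $64\chi^2$ rounds are rejected, and*

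$$\|x^k-x^*\|\le\exp\Big(-\frac{k}{C\kappa\chi^4\ln\chi}\Big)\qquad\forall k\ge0, \tag{13}$$

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp\Big(-\frac1{C\kappa\chi}\Big). \tag{14}$$

**Proof** Condition (6) holds initially, and we show that each round preserves it. A round applies the lemmas a number of times bounded in terms of $\chi$. Hence all $\tilde O$ constants below depend only on the parameters, and one choice of $r_0$ serves for all rounds. Let $w$ be as in Lemma 3.3.

Suppose the round is accepted. By Lemma 3.2,

$$\sigma\|w\|^2\le\tfrac\sigma2r^{5/4}\|w\|+\tilde O(r^3).$$

Thus $\|\hat x-x^*\|\le\frac12r^{5/4}+\tilde O(r^{3/2})\le r^{5/4}$, and (6) is preserved.

Suppose the round is rejected. By Lemma 3.2, $3L\|w\|\ge\frac\sigma2r^{5/4}-\tilde O(r^2)$, so

$$\|w\|\ge r^{5/4}/(7\chi). \tag{15}$$

By induction and Lemma 3.2, $\hat x_i=x^*+w_i+\tilde O(r^2)$, where $w_0=w$ and $w_{i+1}=w_i-\frac{\sigma}{9L^2}v_i^\circ\in W$. Expanding the square gives

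$$\|w_{i+1}\|^2\le\Big(1-\frac1{9\chi^2}\Big)\|w_i\|^2+\tilde O(r^3).$$

By the choice of $m$ and by (15),

$$\|w_m\|\le\frac{\|w\|}{200\chi}+\tilde O(r^{3/2})\le\frac{\|w\|}{100\chi}.$$

The unit vector $w'=(w-w_m)/\|w-w_m\|\in W$ is therefore within $1/(50\chi)$ of $w/\|w\|$. Also, $d$ is well defined, and $d=w'+\tilde O(r^{3/4})$. From (12), $\|H\|\le3L$, and $\|S\|\le2L$, we get

$$\|P_WHw'\|\le0.144\,\sigma,\qquad\|T(\zeta,w')\|\le0.1\,\sigma .$$

Hence $Q_\zeta(w')\le\sigma/4$, and Lemma 2.3 applies.

By (5), $\|\zeta\|\le\sqrt2$, so both candidates in item 4 have norm at most $2$. On the ball of radius $2$ in $W$, the Lipschitz constant of $\Psi$ depends only on the parameters. Using (8), we conclude that

$$\Psi(P_Wz_{\rm new})\le\Psi(\zeta)-\frac\sigma{32\chi^2}+\tilde O(r^{3/4})\le\Psi(\zeta)-\frac\sigma{64\chi^2}. \tag{16}$$

Thus (6) is preserved. Accepted rounds leave $z$ unchanged, so (5) and (16) allow at most $64\chi^2$ rejections.

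We now count calls. An accepted round costs $O(\kappa\chi\ln(1/r))$ and multiplies $\ln(1/r)$ by $5/4$. A rejected round costs $O(\kappa\chi^2\ln\chi\,\ln(1/r))$. Let $r_*>0$ be the radius of the last rejected round, or $r_0$ if there is none. At any time during a round of radius $r$, we have $\|x^k-x^*\|\le r$ and

$$k\le O(\kappa\chi)\ln\frac1r+O(\kappa\chi^4\ln\chi)\ln\frac1{\max\{r,r_*\}}. \tag{17}$$

This proves (13). The second term of (17) stays bounded as $r\to0$, which proves (14). $\square$

The time at which the rate (14) sets in depends on the problem. In finite dimensions it can be controlled by choosing $z$ in advance.

**Corollary 3.5** *In the setting of Theorem 3.4, let $X=\mathbb R^n$ and $0<\delta<\frac12$, and let a call also return $\nabla_{xx}\mathcal L(x,v)u$. There is a randomized choice of the initial $z$ for which, with probability at least $1-\delta$, every accuracy $\epsilon<r_0$ is reached within*

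$$O(\kappa\chi)\ln(1/\epsilon)+K\ln(n/\delta)$$

*calls. Here $K$ depends only on the parameters.*

**Proof** Work at $\bar x=x^0$ and $r=r_0$, starting with $z=0$. Let

$$B=P_W\big(H+\tfrac2\sigma S^*P_VS\big)P_W+\sigma(I-P_W),$$

so that $\|B\|\le10L\chi$. If we simulate $H$ by $\nabla_{xx}\mathcal L(x^0,\tilde\lambda)$, then $\tilde B$ is a symmetric matrix, because $\tilde P_W$ and $\tilde P_V$ are polynomials in symmetric matrices.

For a positive semidefinite matrix, the power method with a random start finds a Rayleigh quotient within relative error $\eta$ of the largest eigenvalue. It takes $O(\eta^{-1}\ln(n/\delta'))$ products and fails with probability at most $\delta'$ [11]. Apply it to $11L\chi I-\tilde B$, with $\eta=1/(2200\chi^2)$ and $\delta'=\delta/(64\chi^2+1)$. Unless it fails, it returns a unit vector $u$ with $\langle u,\tilde Bu\rangle\le\lambda_{\min}(\tilde B)+\sigma/100$.

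If $\langle u,\tilde Bu\rangle\le\sigma/5$, then $\langle u,Bu\rangle\le\sigma/4$. Hence $w=P_Wu$ satisfies

$$-3L\|w\|^2\le Q_\zeta(w)\le\sigma\|w\|^2-\tfrac34\sigma\le\tfrac\sigma4\|w\|^2 .$$

In particular, $\|w\|^2\ge1/(5\chi)$. We update $z$ as in item 4, with $d=\tilde P_Wu/\|\tilde P_Wu\|=w/\|w\|+\tilde O(r)$, and repeat. Estimate (16) applies, so there are at most $64\chi^2$ updates.

Otherwise we stop. With probability at least $1-\delta$ no run of the power method has failed, and then $Q_\zeta(w)\ge\frac\sigma{10}\|w\|^2$ on $W$. Since (12) implies $Q_\zeta(w)\le0.0912\,\sigma\|w\|^2$, the vector $w$ of Lemma 3.3 is zero in every round. By (15), no round is rejected. $\square$

### 3.4 The Optimality Issue

The next construction combines the geometric chain of [14], the path constraints of [16, 17], and the adaptive choice of bases of [13, 15]. The new ingredient is a triangular family of quadratic constraints, which gives quadratic growth without revealing the tail of the solution.

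**Theorem 3.6** *Let $\kappa\ge3$, $\chi\ge120$, and $0<r_0\le1$. Consider any deterministic algorithm on $X=Y=\ell^2$, started at $x^0=0$. There is an equality-constrained problem that satisfies (A1)–(A3) with $R=1$, $M=0$, $L=3$, $\sigma=3/\chi$, $s=4$, and $\|x^*\|=r_0$, for which*

$$\|x^k-x^*\|\ge\frac{r_0}{16}\exp\Big(-\frac{1560\,k\sqrt{\ln\chi}}{\kappa\chi}\Big)\qquad\forall k\ge0. \tag{18}$$

*For each fixed $k$, the same bound holds for finite-dimensional problems with $O(k+\kappa\chi)$ variables.*

**Proof** *The problem.* Put

$$N=\lfloor\kappa/3\rfloor,\qquad\theta=\frac{\chi}{26\sqrt{\ln\chi}}\ge2,\qquad\rho=1-\frac1\theta .$$

Split $x$ into blocks $(x_{j,1},\dots,x_{j,3N})$, $j\ge1$. Define the linear functionals

$$a_j(x)=\frac1{\sqrt N}\sum_{i\le N}x_{j,i},\qquad b_j(x)=\frac1{\sqrt N}\sum_{i>2N}x_{j,i},\qquad \beta_j=a_j-\rho b_{j-1},$$

with $b_0=0$. Let $x^*_{j,i}$ be proportional to $\rho^j$, scaled so that $\|x^*\|=r_0$. Then $\beta_j(x^*)=0$ for $j\ge2$.

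Take $f=0$. With $e=x-x^*$, let $h$ have the components

$$6N(x_{j,i+1}-x_{j,i})\quad(1\le i<3N),\qquad q_{ij}(e)=a_i(e)\beta_j(e)\quad(1\le i\le j).$$

Since $\|a(e)\|\le\|e\|$ and $\|\beta(e)\|\le\sqrt2\|e\|$, (A1) holds with $L=3$. Only the linear components contribute to $A$. Its nonzero singular values are $12N\sin(\pi l/(6N))$ for $1\le l<3N$, and they lie in $[4,4\kappa]$. This gives (A3).

*Quadratic growth.* The vectors $w\in W$ are constant on each block, so $a_j(w)=b_j(w)$ and $\|a(w)\|^2=\|w\|^2/3$. Normalize $\|a(w)\|=1$, drop the argument $w$, and put $E_j=\sum_{i\le j}a_i^2$. Then

$$\|q(w)\|^2=\sum_jE_j\beta_j^2,\qquad\sum_ja_j\beta_j\ge1-\rho=\frac1\theta .$$

Let $j_0$ be the first index with $E_{j_0}\ge1/(4\theta)$. Then

$$\sum_{j<j_0}a_j\beta_j\le2E_{j_0-1}\le\frac1{2\theta},\qquad\sum_{j\ge j_0}\frac{a_j^2}{E_j}\le1+\sum_{j>j_0}\ln\frac{E_j}{E_{j-1}}\le1+\ln(4\theta).$$

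The Cauchy-Schwarz inequality gives $1/(2\theta)\le\sqrt{1+\ln(4\theta)}\,\|q(w)\|$. Since $1+\ln(4\theta)\le2\ln\chi$, we obtain

$$\|q(w)\|\ge\frac{\|w\|^2}{6\theta\sqrt{2\ln\chi}}\ge\sigma\|w\|^2\qquad\forall w\in W.$$

Now let $e=w+u$ with $w\in W$, $u\perp W$, and $\|e\|\le1$. Then $\|q(e)-q(w)\|\le3\|u\|$, so

$$\sqrt2\,\|h(x)\|\ge\|Au\|+\|q(e)\|\ge\|u\|+\sigma\|w\|^2\ge\sigma\|e\|^2 .$$

This gives (A2).

*Levels.* Divide each block into $N+2$ consecutive levels. The first $N$ coordinates form one level, each middle coordinate forms its own level, and the last $N$ coordinates form one level. Number the levels $1,2,\dots$ across the blocks. The level of a constraint is the highest level of its variables. Every level contains at least one variable and one constraint, and finitely many of each. Let $X_l$ and $Y_l$ be spanned by the coordinates of level at most $l$. We claim that

$$x,u\in X_l,\ v\in Y_l\quad\Longrightarrow\quad h(x),\,h'(x)u\in Y_{l+1},\quad h'(x)^*v\in X_l. \tag{19}$$

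The last inclusion follows from the definition of level. A linear constraint of level at least $l+2$ involves only variables above level $l$, so it vanishes at $x$ and $u$. If $q_{ij}$ has level at least $l+2$, then $j\ge2$ and $\beta_j$ involves only variables above level $l$. Hence $\beta_j(x-x^*)=\beta_j(u)=0$, and both $q_{ij}$ and its derivative along $u$ vanish. This proves (19).

*Choice of bases.* We give the algorithm the constraint map $x\mapsto U_Yh(U_X^*x)$, and construct the unitary maps $U_X,U_Y$ as it runs. Suppose that after $k$ calls they have been defined, as isometries, on $X_{5k}$ and $Y_{5k}$. The answers so far determine $x^k$ and the next query $(x,u,v)$. If the algorithm has stopped, use the zero query.

Extend $U_X$ to $X_{5k+4}$ so that its range contains $x^k$, $x$, $u$, and the $(k+1)$st standard basis vector. Extend $U_Y$ to $Y_{5k+4}$ so that its range contains $v$ and the $(k+1)$st standard basis vector. Then extend both isometries arbitrarily by one more level. By (19), the answer to the query is now fixed, whatever extensions follow. The limiting isometries are onto, so the rotated problem satisfies (A1)–(A3), with solution $U_Xx^*$.

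The vector $U_X^*x^k$ vanishes beyond the first $J$ blocks, where

$$J=\Big\lceil\frac{5k+4}{N+2}\Big\rceil\le\frac{5k}N+3 .$$

Since $\rho\ge\frac12$ and $\rho\ge\exp(-2/\theta)$,

$$\|x^k-U_Xx^*\|\ge\rho^Jr_0\ge\frac{r_0}8\exp\Big(-\frac{10k}{N\theta}\Big).$$

Together with $N\ge\kappa/6$, this proves (18).

For fixed $k$, keep only $J+\lceil\theta\rceil$ blocks and rescale $x^*$ to norm $r_0$. The arguments above are unchanged. The blocks of $x^*$ beyond the $J$th have norm at least $\rho^J(1-\rho^{2\theta})^{1/2}r_0\ge\rho^Jr_0/2$, which again gives (18). $\square$

**Note** The data in this proof are quadratic, so a Hessian-vector product is the difference of two calls. Allowing such products changes only the constant in the exponent. The problems violate MFCQ, so we claim optimality for the class (A1)–(A3), and not for the smaller class of [1].

## 4 Conclusions

Local linear convergence under quadratic growth does not require exact solution of quadratic programs. Under (A1)–(A3), it can be achieved with Jacobian-vector products at a rate independent of the dimension. The worst-case dependence on the accuracy and on $\kappa$ is optimal among deterministic methods. In Hilbert space, the asymptotic dependence on $\chi$ is also optimal, up to a factor $O(\sqrt{\ln\chi})$. The upper bounds rest on the fact that one multiplier and one null vector always restore second-order sufficiency.

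The method needs known parameter bounds, and we have not estimated the size of its convergence neighborhood. We do not know the best power of $\chi$ in the uniform bound (13), or whether the lower bound extends to randomized methods.
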